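\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vS}{\mathsf{S}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\title{Stability is undecidable for the two-lane Fixed-Cycle Traffic-Light queue with lane choice, blockages and slot-dependent input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Timmerman and Boon gave a stability test for the Fixed-Cycle Traffic-Light queue in which pedestrians block turning vehicles, with input that may differ from slot to slot. Their model leaves out mixed traffic on several lanes. We study the smallest such case: one shared lane, one through lane, and straight-going drivers who join the shorter queue. Arrivals are bounded and slot-dependent, the cycle length is arbitrary, and the lanes start empty. We prove that no algorithm decides whether this queue is stable. The result is sharp in two ways. An explicit formula gives the exact throughput when the demand is at most half of what the two lanes could carry without pedestrians, whereas stability is undecidable in every interval of loads between one half and one. Moreover, the same formula is always within a factor two of the throughput, and no algorithm guarantees a smaller factor. The proof stores the tape of a Turing machine in the order of the vehicles on the shared lane. It allows random arrivals in almost all slots and any tie-breaking rule, but it does not cover Poisson arrivals.
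\end{abstract}

\section{Introduction}

The first question about a signalized intersection is whether it can handle its demand. For the Fixed-Cycle Traffic-Light (FCTL) queue~\cite{darroch,leeuwaarden} the answer is immediate: one compares the mean number of arrivals per cycle with the number of green slots. Pedestrians make the question harder, since a turning vehicle that waits for them holds up its whole lane. Engineering practice accounts for this through adjustment factors~\cite{hcm}.

Timmerman and Boon~\cite{tb} replaced such factors by an exact analysis of what they call the blocked FCTL (bFCTL) queue. Arrivals, turning probabilities and pedestrian probabilities may all depend on the slot, and their Algorithm~1 tests stability by a Markov reward calculation. They exclude mixed traffic on several lanes~\cite[Remark~1]{tb}. In their numerical study of that layout the division over the lanes is fixed in advance. In their conclusion they ask for further study of mixing, and of models in which only some of the vehicles at the stop line are blocked.

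We consider the smallest model of this kind in which drivers choose their lane:
\begin{itemize}
\item two lanes are controlled by one fixed-cycle traffic light;
\item turning vehicles use lane~1, where pedestrians may block them;
\item straight-going vehicles join the lane with the shorter queue.
\end{itemize}
We show that this model has no counterpart of Algorithm~1, however much computing time one allows.

Shortest-queue systems with restricted access to the queues have been studied extensively, see e.g.~\cite{cruise,foley,foss}, where stability is characterized by inequalities between mean rates. The difference here is that the discharge rate of lane~1 depends on the \emph{order} of its vehicles, and that this order depends on earlier blockages.

Undecidability of stability in queueing theory goes back to Gamarnik~\cite{gamarnik}. The closest earlier result is that of Gamarnik and Katz~\cite{gk}. It concerns multiclass priority networks with a given initial state, deterministic arrivals and services, finite and infinite buffers, and some zero service times. Recently, Baeumer and Kresin~\cite{bk} proved that stationarity is undecidable for Hawkes processes with inhibition. In these works the number of buffers or coordinates grows with the machine that is simulated. Our system always has two first-in-first-out queues and two vehicle types, and every vehicle is served once. Only the cycle grows.

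That a single queue of symbols can serve as the memory of a universal machine is classical~\cite{minsky,wang}. Our use of the cycle as a repeating list of conditional write instructions is borrowed from Cook's cyclic tag systems~\cite{cook}. The work lies in obtaining such instructions from lane choice and blockages alone.

Our contributions, all for bounded slot-dependent arrivals and arbitrary cycle lengths, are the following.
\begin{itemize}
\item[(i)] Stability of the initially empty queue is undecidable, even if the load is confined to any given subinterval of $(1/2,1)$. For loads up to $1/2$ we give the throughput exactly.
\item[(ii)] An explicit formula approximates the throughput within a factor $2$. No algorithm achieves a smaller factor.
\item[(iii)] The parameters do not determine a capacity. One and the same intersection can clear arbitrarily long queues and yet, from other initial queues, lose almost half of its throughput forever.
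\end{itemize}

\subsection*{Paper outline}
Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} states and proves (i) and (ii). Section~\ref{sec:examples} compares shared and dedicated lanes and establishes (iii). Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Detailed model description}\label{sec:model}

We write $\vT$ for a turning vehicle and $\vS$ for a straight-going vehicle. The content of lane~1 is a word in these letters, while lane~2 contains only letters $\vS$. The queue lengths are $Q_1$ and $Q_2$, and $D=Q_1-Q_2$. We first illustrate the mechanism behind our results.

\begin{example}[A lane remembers its blockages]\label{ex:memory}
Let both lanes be equally long, and let ties be resolved in favour of lane~2. Suppose that the arrivals in four green slots are $\vT\vS$, $\vS$, $\vS$, $\vT\vS$. If lane~1 is blocked throughout, every $\vS$ joins lane~2 and lane~1 receives $\vT\vT$. If both lanes keep moving, lane~1 receives $\vT\vS\vT$. Now suppose that, when these vehicles reach the stop line, the pedestrians leave gaps of two slots. The first word needs one gap and the second needs two. A blockage now may thus prevent a blockage much later.
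\end{example}

\begin{assumption}[Fixed cycle]
Time is slotted. A cycle consists of $r$ red slots followed by $g$ green slots, and $c=r+g$.
\end{assumption}

\begin{assumption}[Arrivals and pedestrians]
The arrivals in slot $i$ of a cycle form a random word in $\vT$ and $\vS$, whose distribution has finite support and may depend on $i$. In green slot $i$ pedestrians are crossing with probability $q_i$; otherwise the slot is called \emph{free}. All these random quantities are independent, and the last green slot has $q_i=0$.
\end{assumption}

\begin{assumption}[Lane choice]\label{as:choice}
An integer tolerance $\nu\geq0$ is fixed. Vehicles join one at a time and do not change lanes afterwards. Each $\vT$ joins lane~1. Each $\vS$ joins the shorter queue if $|D|>\nu$. If $|D|\leq\nu$ it may join either lane, in a way that may be random and may depend on the past.
\end{assumption}

\begin{assumption}[Departures]\label{as:departures}
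In a green slot, after the arrivals, the first vehicle of each nonempty lane departs. The only exception is that a $\vT$ departs only in a free slot.
\end{assumption}

\begin{remark}
The case $\nu=0$ is the usual shortest-queue rule with arbitrary tie-breaking. The free last slot corresponds to the requirement $g_2>0$ in~\cite{tb}. Assumption~\ref{as:departures} lets one vehicle per slot pass through an empty lane without delay, whereas~\cite{tb} lets any number pass.
\end{remark}

An \emph{instance} is a list of $r$, $g$, the arrival distributions and the $q_i$, with all probabilities rational. Let $A_T$ and $A_S$ be the mean numbers of turning and straight-going arrivals per cycle, and put
\[
A=A_T+A_S,\qquad F=\sum_{i\text{ green}}(1-q_i),\qquad \rho=\frac{A}{2g}.
\]
We call $\rho$ the \emph{load}. Unless stated otherwise, both lanes start empty. Let $X_t$ be the overflow queue, i.e.\ the value of $Q_1+Q_2$ at the end of cycle $t$. Let $Z_t$ be the number of departures in the first $t$ cycles, so that $Z_t/t$ is the throughput. We call the queue \emph{stable} if $\sup_t t^{-1}\sum_{s\leq t}\mathbb{E}[X_s]<\infty$.

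\section{Capacity analysis for the two-lane queue}\label{sec:analysis}

\subsection{Main results}

We start with what can be computed. Define
\[
\Lambda=\min\{A,\;F+A_S,\;F+g\},\qquad \Lambda'=\min\{A,\;F+A_S,\;2g\}.
\]
Clearly $\Lambda'\leq2\Lambda$. Also $\Lambda'=\Lambda$ if $A\leq F+g$, and in particular if $\rho\leq1/2$.

\begin{theorem}\label{thm:bounds}
For every instance, almost surely,
\[
\Lambda\leq\liminf_{t\to\infty}Z_t/t\leq\limsup_{t\to\infty}Z_t/t\leq\Lambda'.
\]
The queue is stable if $A_T<F$ and $A<F+g$. It is not stable if $A_T>F$ or $A>2g$.
\end{theorem}

Our main result concerns the range that Theorem~\ref{thm:bounds} leaves open. All Turing machines below start on a blank tape and either accept, reject or run forever.

\begin{theorem}\label{thm:main}
Fix $\nu\geq0$ and rationals $\rho_0\in(1/2,1)$ and $\varepsilon>0$. From a Turing machine $M$ one can compute an instance of the following form. Its load is within $\varepsilon$ of $\rho_0$, all $q_i$ are $0$ or $1$, and at most two vehicles arrive per slot. In all but a fraction $\varepsilon$ of the slots, the arrivals are $\vS\vS$ with probability $2\rho_0-1$ and $\vS$ otherwise.

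For every realization of the arrivals and all lane choices allowed by Assumption~\ref{as:choice}, the initially empty queue behaves as follows.
\begin{itemize}
\item[(a)] If $M$ accepts, then $X_t=0$ at all multiples $t$ of a nonrandom integer $t_0\geq1$.
\item[(b)] If $M$ does not accept, then $X_t\to\infty$.
\item[(c)] If $M$ rejects, then $\limsup_{t\to\infty} Z_t/t\leq(1+\varepsilon)g$.
\end{itemize}
\end{theorem}

In case (a) the queue is bounded and empties periodically, while in case (b) it diverges. The following consequence therefore does not hinge on our definition of stability.

\begin{corollary}\label{cor:main}
Fix a lane-choice rule that satisfies Assumption~\ref{as:choice}, and let the lanes start empty.
\begin{itemize}
\item[(a)] For every nonempty open interval $I\subset(1/2,1)$, no algorithm decides stability for all instances with load in $I$.
\item[(b)] For every $\kappa<2$, no algorithm computes from each instance a rational $V$ such that, almost surely, $V\leq\limsup Z_t/t$ and $\liminf Z_t/t\leq\kappa V$. For $\kappa=2$ one can take $V=\Lambda$.
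\end{itemize}
\end{corollary}

Theorem~\ref{thm:bounds} is proved in Subsection~\ref{sub:bounds}. For Theorem~\ref{thm:main}, we show in Subsection~\ref{sub:recursion} that a certain integer recursion can simulate $M$. In Subsection~\ref{sub:instance} we build an instance that follows this recursion exactly. Subsection~\ref{sub:completion} combines the two.

\subsection{The computable bounds}\label{sub:bounds}

We record three facts about $D$. Write $\Delta=(D-\nu-1)^+$.

\begin{lemma}\label{lem:D}
Suppose that the lanes are initially equally long.
\begin{itemize}
\item[(a)] At all times $D\geq-\nu-1$.
\item[(b)] An arriving $\vS$ changes $\Delta$ into $(\Delta-1)^+$. An arriving $\vT$ raises $\Delta$ by at most $1$, and so do the departures of one slot.
\item[(c)] Consider a period in which no $\vT$ arrives, $s$ vehicles $\vS$ arrive, $s_1$ of them join lane~1, and $\delta_j$ vehicles leave lane~$j$. Then
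\begin{equation}\label{eq:balance}
2s_1=s+\delta_1-\delta_2+D_{\mathrm{end}}-D_{\mathrm{start}}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
An $\vS$ joins lane~2 only if $D\geq-\nu$, and departures lower $D$ only if lane~2 is empty. This gives (a). An $\vS$ lowers $D$ if $D>\nu$ and otherwise leaves $D\leq\nu+1$, which gives (b). Part (c) is the identity $D_{\mathrm{end}}-D_{\mathrm{start}}=s_1-(s-s_1)-\delta_1+\delta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Departures cannot exceed arrivals, each departing $\vT$ needs its own free slot, and at most $2g$ vehicles leave per cycle. The strong law of large numbers now gives the upper bound. If $A_T>F$ or $A>2g$, then $\Lambda'<A$, so $X_t$ grows linearly and the queue is not stable.

For the lower bound, let $X(s)$ and $Q_1(s)$ be the total queue and the queue on lane~1 at the end of the $s$th slot. Put
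\[
a=(A-\Lambda)/c=\max\{0,\;A_T-F,\;A-F-g\}/c.
\]
Almost surely, the numbers of arrivals of each type and of free slots in subintervals of $[0,s]$ differ from their means by $o(s)$, uniformly over the subintervals.

Take $s'\leq s$, and let $u\leq s'$ be the last slot at whose end some lane is empty, possibly $u=0$. After slot $u$, lane~2 discharges in every green slot and lane~1 in every free slot. By Lemma~\ref{lem:D}(a) we have $X(u)\leq Q_1(u)+\nu+1$, so
\[
X(s')\leq Q_1(u)+a(s'-u)+o(s).
\]
Let $v\leq u$ be the last slot in which an $\vS$ joins lane~1 or at whose end lane~1 is empty. In both cases $Q_1(v)\leq X(v)/2+O(1)$. Between $v$ and $u$, lane~1 receives only turning vehicles and discharges in every free slot. Hence
\[
Q_1(u)\leq X(v)/2+a(u-v)+o(s).
\]
It follows that $Y(s)=\max_{0\leq s'\leq s}(X(s')-as')\geq0$ satisfies $Y(s)\leq Y(s)/2+o(s)$. Thus $X_t\leq(A-\Lambda)t+o(t)$, which is the lower bound.

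For stability we use the standard quadratic drift argument, cf.~\cite{te}. The queue lengths change by a bounded amount per cycle. Given the past, the mean increase of $Q_1^2+Q_2^2$ over a cycle is therefore at most
\[
2Q_1(A_T-F)-2Q_2\,g+2A_S\min\{Q_1,Q_2\}+O(1).
\]
If $A_T<F$ and $A<F+g$, there is a $p\in[0,1]$ with $A_T+pA_S<F$ and $(1-p)A_S<g$. As $\min\{Q_1,Q_2\}\leq pQ_1+(1-p)Q_2$, the mean increase is at most $-\gamma(Q_1+Q_2)+O(1)$ for some $\gamma>0$. Summing over the cycles proves stability.
\end{proof}

\subsection{A recursion that simulates a Turing machine}\label{sub:recursion}

A \emph{program} consists of an integer $n\geq2$, a multiple $P\geq128$ of $4$, and a map
\[
G:\{0,\dots,5\}\times\{0,\dots,n-1\}^2\to\{0,1,2,\dots\}\times\{0,\dots,n-1\}.
\]
It generates \emph{cells} $k=1,2,\dots$, one per cycle. Cell $k$ has a \emph{symbol} $x_k\in\{0,\dots,n-1\}$ and an integer \emph{backlog} $b_k$. We say that cell $k$ is \emph{read} in cycle $\tau_k$ and frame $i_k$, where
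\[
\tau_k=k+\lfloor b_k/P\rfloor,\qquad i_k=b_k\bmod P.
\]
The cell is \emph{active} if $i_k\leq5$. A \emph{run} starts from $x_0=1$, $x_1=0$ and some $b_1\geq0$. For $t=1,2,\dots$ we put
\begin{equation}\label{eq:rec}
\begin{aligned}
(d_{t+1},x_{t+1})&=\begin{cases}G(i_k,x_{k-1},x_k)&\text{if an active cell $k\leq t$ is read in cycle $t$,}\\(0,0)&\text{otherwise,}\end{cases}\\
b_{t+1}&=b_t-4+d_{t+1}.
\end{aligned}
\end{equation}
The run \emph{ends} at the first $t$ with $b_{t+1}<0$. It is \emph{proper} if $b_t\neq0$ for all $t\geq2$.

The number $(\tau_k-1)P+i_k=(k-1)P+b_k$ increases by at least $P-4$ from one cell to the next. So the cells are read in order, at most two per cycle, and at most one of these is active. In particular~\eqref{eq:rec} is well defined. Let $R(t)\leq t$ be the number of cells read in the first $t$ cycles.

We represent $M$ by a one-way cellular automaton. This is standard, and Appendix~\ref{app:ca} recalls how it is done. The result is a finite alphabet $\Sigma$ containing distinct symbols $0$, $\triangleright$, $\yes$ and $\no$, and a map $\varphi:\Sigma^2\to\Sigma$. These define rows $u^j=(u^j_1,\dots,u^j_j)$ by
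\begin{equation}\label{eq:ca}
u^1_1=\triangleright,\qquad u^{j+1}_l=\varphi(u^j_{l-1},u^j_l)\quad(1\leq l\leq j+1),\qquad u^j_0=u^j_{j+1}=0.
\end{equation}
Among all entries of all rows, at most one is $\yes$ or $\no$. The symbol $\yes$ occurs if and only if $M$ accepts, and $\no$ occurs if and only if $M$ rejects.

Add two symbols $\#$ and $*$, and put $\varphi(\#,x)=\varphi(0,x)$ and $\varphi(*,x)=\triangleright$. Identify $\Sigma\cup\{\#,*\}$ with $\{0,\dots,n-1\}$, keeping $0$ as $0$. For any admissible $P$, the \emph{program of $M$} is
\begin{equation}\label{eq:G}
G(i,y,x)=\begin{cases}
(P+9,\,*)&i=0,\\
(P+8,\,\#)&i\in\{1,5\},\ x\in\{\#,*\},\\
(4,\,\varphi(y,x))&i\in\{1,5\},\ x\in\Sigma\setminus\{\yes,\no\},\\
(5,\,0)&i\in\{1,5\},\ x=\yes,\\
(6,\,0)&i\in\{1,5\},\ x=\no,\\
(P^4,\,0)&i=3,\\
(0,\,0)&i\in\{2,4\}.
\end{cases}
\end{equation}
The backlog modulo $4$ acts as a mode: $0$ starts the computation, $1$ continues it, $2$ drains the backlog and $3$ makes it explode.

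\begin{lemma}\label{lem:program}
The run of the program of $M$ from $b_1=0$ is proper.
\begin{itemize}
\item[(a)] If $M$ accepts, the run ends.
\item[(b)] If $M$ runs forever, the run does not end and $t-R(t)\to\infty$.
\item[(c)] If $M$ rejects, the run does not end and $\limsup R(t)/t\leq1/(2P)$.
\end{itemize}
For every $M$, a run with $b_1\equiv2$ or $b_1\equiv3\pmod 4$ is proper and satisfies the conclusion of (a) or (c), respectively.
\end{lemma}

\begin{proof}
\emph{The computation.} Put $k_0=2$ and $k_{j+1}=k_j+j+2$, and call the cells $k_j,\dots,k_{j+1}-1$ generation $j$. We claim that the cells follow this pattern until $\yes$ or $\no$ is read. Generation $j$ carries the symbols
\[
\#,\;u^j_1,\;\dots,\;u^j_j,\;0,
\]
except that generation $0$ carries $*,0$. The last cell of generation $j$ has backlog $(j+1)P+1$, and its other cells have backlog $(j+1)P+5$.

Cell 1 is read in cycle 1 and frame 0, so $x_2=*$ and $b_2=P+5$. No cell is read in cycle 2, so $x_3=0$ and $b_3=P+1$. Now let generation $j$ follow the pattern. Its $j+2$ cells are active and are read in the cycles $k_{j+1}-1,\dots,k_{j+1}+j$. By~\eqref{eq:ca} and~\eqref{eq:G} they produce cells with symbols $\#,u^{j+1}_1,\dots,u^{j+1}_{j+1}$, all with backlog $(j+2)P+5$. The first of these is read in cycle $k_{j+1}+j+2$. Hence no cell is read in cycle $k_{j+1}+j+1$, which produces a cell with symbol $0$ and backlog $(j+2)P+1$. This proves the claim. If $M$ runs forever, the run is thus proper and $\tau_k-k\to\infty$, which gives (b).

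\emph{The change of mode.} Suppose that $\yes$ or $\no$ is read in cycle $t^*$. The cells $2,\dots,t^*$ follow the pattern, so their backlogs are $1$ modulo $4$ and no other one of them carries $\yes$ or $\no$. Cell $t^*+1$ has backlog $2$ modulo $4$ in the case of $\yes$, and $3$ modulo $4$ in the case of $\no$. By~\eqref{eq:G} and induction, all later $d_t$ are multiples of $4$ and all later backlogs have this same residue. So the run is proper. If $b_1\equiv2$ or $3$, the residue is constant from the start, and the remainder of the proof applies as well.

\emph{Residue 2.} Cells with this residue produce only $(0,0)$. If the run did not end, we would have $b_{t+1}=b_t-4$ for all large $t$, which is impossible. This gives (a).

\emph{Residue 3.} The run can only end at a time $t$ with $b_t=3$. But then cell $t$ is read in cycle $t$ and frame 3, so $d_{t+1}=P^4$. Hence the run does not end. For large $t$ we have $d_t\in\{0,P^4\}$, so $i_{t+1}\equiv i_t-4\pmod P$. From then on, exactly one in every $P/4$ consecutive cells is read in frame 3. Summing~\eqref{eq:rec} gives $b_k=-4k+4P^3R(k)+O(1)$, and so
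\begin{equation}\label{eq:tau}
\tau_k=\lambda k+4P^2R(k)+O(1),\qquad\lambda=1-4/P.
\end{equation}
Let $\alpha$ and $\beta$ be the upper and lower limits of $R(t)/t$. Since $k\leq\tau_k=O(k)$, we have $0<\beta\leq\alpha\leq1$. As $R$ is the counting function of the nondecreasing sequence $(\tau_k)$, the upper and lower limits of $\tau_k/k$ are $1/\beta$ and $1/\alpha$. Equation~\eqref{eq:tau} yields
\[
1=\lambda\beta+4P^2\alpha\beta\qquad\text{and}\qquad1=\lambda\alpha+4P^2\alpha\beta.
\]
Thus $\alpha=\beta$ and $4P^2\alpha^2\leq1$, which gives (c).
\end{proof}

\subsection{An instance that follows the recursion}\label{sub:instance}

Fix any program, together with $\nu$ and $\rho_0$. The idea is as follows. The pedestrians leave one short gap every $L$ slots, and each gap releases one group of vehicles from lane~1. In every cycle one unusually long group arrives, which we call a marker. It plays the role of a cell, and the gap at which it is released encodes its backlog and symbol. Only a marker keeps lane~1 moving until shortly before the next gap. As in Example~\ref{ex:memory}, turning vehicles that arrive at that moment become separated, and this postpones the next marker to arrive by a prescribed number of gaps.

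\subsubsection{Definition of the instance}

Put $f=n^2+n+1$, $K=Pf$ and $J=6f$. For $0\leq i\leq5$ and $0\leq x,y<n$ define
\begin{equation}\label{eq:w}
w_{if+nx+y}=df+nx',\qquad\text{where }(d,x')=G(i,y,x).
\end{equation}
Put $w_j=0$ for the other $j\in\{0,\dots,J-1\}$, so that in particular $w_{J-1}=0$. Further, let
\begin{gather*}
W=\max_jw_j,\qquad H=W+2\nu+3,\qquad C=(2n+2)H,\qquad L=P(W+n)C,\\
\eta=8/P,\qquad\theta=(1-2\eta)L,\qquad N=K-J-4f-n^2-3.
\end{gather*}
The comparisons between lengths below all follow from $\eta\leq1/16$ and $\eta L=8(W+n)C$.

\paragraph{Pedestrians.} The green period has $g=KL$ slots, numbered from $0$. It is divided into \emph{steps} $0,\dots,K-1$ of $L$ slots each. Step $j$ lies in \emph{frame} $\lfloor j/f\rfloor$ and has \emph{position} $j\bmod f$. The first $H$ slots of a step are free if its position is at most $n^2$, and the first $nH$ slots are free otherwise. The last green slot is free too. In all other green slots pedestrians are crossing.

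\paragraph{Arrivals during red.} One vehicle arrives in each red slot. Together they form the word
\begin{equation}\label{eq:red}
\vT\,\vS^{3L/2}\;\;\vT\,\vS^{2(1-\eta)L}\;\;\vT^{n^2H+1}\,\vS^{L},
\end{equation}
whose length is $r\leq5L$.

\paragraph{Arrivals during green.} These are built from two kinds of \emph{segments} of consecutive slots. A \emph{short segment} has $C$ slots, with arrivals $\vT\vS$ in the first and $\vS$ in each of the others. A \emph{long segment} has between $(1-2\eta)L$ and $(1+\eta)L$ slots. Its arrivals are
\begin{itemize}
\item $\vT\vS$ in the first slot and $\vS\vS$ in each of the next $C$ slots;
\item in each of the next $(1-8\eta)L$ slots, $\vS\vS$ with probability $2\rho_0-1$ and $\vS$ otherwise;
\item $\vS$ in each remaining slot.
\end{itemize}
For $0\leq j<J$, \emph{window $j$} consists of $w_j$ consecutive short segments starting at green slot $jL+\theta$. The slots before window 0 form one long segment, and so do the slots between two successive windows. An empty window still separates two long segments. This accounts for $J$ long segments.

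The slots from $(J-1)L+\theta$ to the end of step $K-2$ are divided into $N$ long segments, each with at least $L$ slots. This is possible: there are $(K-J-1+2\eta)L$ such slots, and
\[
N\leq K-J-1+2\eta\leq N+5f\leq(1+\eta)N,
\]
because $N\geq(P-11)f$. There are no arrivals in step $K-1$.

\subsubsection{The vehicles that join lane 1}

We cut the sequence of vehicles joining lane~1 into \emph{items}, each starting with a $\vT$. Three kinds will occur:
\begin{itemize}
\item an \emph{ordinary item} is a word $v\,\vS^\ell$ with $nH\leq\ell\leq(1-3\eta)L$, where $v$ has at most $H$ letters and starts and ends with $\vT$;
\item a \emph{marker} is a word $\vT\,\vS^\ell$ with $|\ell-(1-\eta)L|\leq\nu+2$;
\item a \emph{cluster} is a word $\vT^{n^2H+1}\vS^\ell$ with $nH\leq\ell\leq(1-3\eta)L$.
\end{itemize}

\begin{lemma}\label{lem:join}
Suppose that the lanes are initially equally long. In every cycle, for all realizations and lane choices, the following holds.
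\begin{itemize}
\item[(a)] The red period adds an ordinary item, a marker and a cluster to lane~1, in this order.
\item[(b)] A long segment sends at least $nH$ straight-going vehicles to lane~1. At most $(1-3\eta)L$ of them are present when the segment ends.
\item[(c)] If lane~1 discharges in every slot of window $j$, the window adds $w_j$ ordinary items. If lane~1 discharges in none of these slots, the window adds at most $H-1$ vehicles to it.
\end{itemize}
\end{lemma}

\begin{proof}
We first follow $\Delta$ through a cycle, using Lemma~\ref{lem:D}(b). Suppose that $\Delta\leq L+1$ at its start. Then $\Delta=0$ after each of the three strings of letters $\vS$ in~\eqref{eq:red}. A green slot with arrivals $\vT\vS$, $\vS$ or $\vS\vS$ changes $\Delta$ into at most $\Delta+1$, $\max\{\Delta,1\}$ or $\max\{\Delta-1,1\}$, respectively. Since $C\geq W+1$, induction shows that $\Delta\leq1$ after every long segment and $\Delta\leq W+1$ after every short segment. The last step adds at most $L$, so the next cycle again starts with $\Delta\leq L+1$.

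In particular, $D\leq W+\nu+3$ just after the $\vT$ of any segment. For a period starting at that moment, Lemma~\ref{lem:D}(a) gives
\begin{equation}\label{eq:drop}
D_{\mathrm{end}}-D_{\mathrm{start}}\geq-(H+1).
\end{equation}

(a) Apply~\eqref{eq:balance} to the three strings of letters $\vS$ in~\eqref{eq:red}. There are no departures, $|D_{\mathrm{end}}|\leq\nu+1$ and $D_{\mathrm{start}}\geq-\nu-1$. Moreover, $D_{\mathrm{start}}$ is at most $L+\nu+3$, $\nu+2$ and $n^2H+\nu+2$, respectively. Up to an error of at most $\nu+2$, the first value of $s_1$ therefore lies in $[L/4,3L/4]$, the second equals $(1-\eta)L$, and the third lies in $[(L-n^2H)/2,L/2]$.

(b) Apply~\eqref{eq:balance} from just after the $\vT$ to the end of the first $C+1$ slots. Here $s=2C+1$ and $\delta_2\leq C+1$, so~\eqref{eq:drop} gives $2s_1\geq C-H-1\geq2nH$.

For the upper bound, consider the last slot of the segment in which lane~2 does not discharge. The last $\vS$ of that slot joined lane~1 while lane~2 was empty, so $Q_1\leq\nu+1$ at the end of the slot. Start a period there, or just after the $\vT$ if no such slot exists. End it when the last $\vS$ of the segment to join lane~1 has joined; if none joins after the start, we are done. In this period $\delta_1\leq\delta_2$, $D_{\mathrm{end}}-D_{\mathrm{start}}\leq2\nu+2$ and $s\leq(2-7\eta)L+C$. The number to be bounded is thus at most
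\[
\nu+1+\tfrac12\bigl((2-7\eta)L+C+2\nu+2\bigr)\leq(1-3\eta)L.
\]

(c) If lane~1 discharges throughout, each short segment has $s=C$ and $\delta_1\geq\delta_2$. By~\eqref{eq:balance} and~\eqref{eq:drop}, $nH\leq s_1\leq C$, so the segment adds an ordinary item.

Suppose instead that lane~1 does not discharge. A slot whose $\vS$ joins lane~2 does not lower $D$, because lane~2 then discharges. A slot whose $\vS$ joins lane~1 raises $D$, and it must start with $D\leq\nu$. As $D\geq-\nu-1$, there are at most $2\nu+2$ slots of the latter kind. So lane~1 receives at most $W+2\nu+2=H-1$ vehicles.
\end{proof}

In the first case of (c) we say that the window \emph{fires}. In the second case we regard its vehicles as the beginning of the item formed by the next long segment. By (b), the item formed by a long segment is then ordinary, provided none of its straight-going vehicles leaves before the segment ends.

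\subsubsection{The vehicles that leave lane 1}

An item is \emph{closed} once the first vehicle of the next item has arrived. A step is \emph{regular} if, after the arrivals of its first slot, the item at the head of lane~1 is closed.

\begin{lemma}\label{lem:leave}
Let the lanes initially be equally long, with only ordinary items on lane~1. As long as all steps are regular and all markers are served at positions below $n^2$, each step serves one item only, according to these rules.
\begin{itemize}
\item[(a)] An ordinary item or a marker takes exactly one step.
\item[(b)] If a marker is served at position $nx+y$, with $0\leq x,y<n$, the cluster behind it is finished at position $n^2+1+x$ of the same frame.
\item[(c)] For $j<J$, lane~1 discharges in every slot of window $j$ if step $j$ serves a marker, and in none of them otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction over the steps. By (c) for the earlier steps, the items are well defined. By regularity, no item loses a straight-going vehicle before it has fully arrived. So the head item is of one of the three kinds, by Lemma~\ref{lem:join}.

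The turning vehicles of an ordinary item or a marker are among its first $H$ vehicles. The item therefore leaves without interruption. This takes at least $nH$ slots, so the first $\vT$ of the next item finds pedestrians on the crossing and stops the lane. An ordinary item takes at most $H+(1-3\eta)L<\theta$ slots. A marker takes more than $\theta+WC$ and fewer than $L$ slots. This proves (a), and (c) for these items.

For (b), put $s=nx+y$. At each of the positions $s+1,\dots,n^2$, exactly $H$ turning vehicles of the cluster leave. After that, $sH+1=x\cdot nH+(yH+1)$ of them remain. The next $x$ steps each remove $nH$. The last $yH+1\leq nH$ leave at position $n^2+1+x$, followed without interruption by the straight-going vehicles. The lane stops within $\theta$ slots in each of these steps, which completes (b) and (c).

Finally, the free last slot of a green period may release the first $\vT$ of the item that is due in step 0 of the next cycle. This item is not a cluster, since a cluster starts at a position $s+1\geq1$. The bounds above remain valid without that vehicle.
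\end{proof}

Rule (b) is the purpose of the cluster. It erases the old symbol $y$ and moves $x$ to the low digit, which leaves the high digit available for the next symbol.

\begin{proposition}\label{prop:simulation}
Consider a proper run of the program. Start the instance with $b_1f$ copies of $\vT\vS^{nH}$ on lane~1 and equally many vehicles on lane~2. For all realizations and lane choices, and as long as the run lasts, the marker that arrives in cycle $k$ is served in cycle $\tau_k$. If the run ends at $t$, then $X_t=0$.
\end{proposition}

\begin{proof}
Number the steps of all cycles consecutively from $0$. Say that an item is \emph{due} in the step that rules (a) and (b) of Lemma~\ref{lem:leave} assign to it. We prove by induction on $t$ that all steps before cycle $t$ are regular and that, for $k\leq t$, the marker of cycle $k$ is due in step
\begin{equation}\label{eq:due}
\bigl((k-1)P+b_k\bigr)f+nx_k+x_{k-1}.
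\end{equation}
This step lies in cycle $\tau_k$ and frame $i_k$, at position $nx_k+x_{k-1}<n^2$. The claim holds for $t=1$, because $b_1f+1$ ordinary items precede the first marker. Assume it for $t$.

\emph{The first $J$ steps of cycle $t$.} Let $j<J$. By the first slot of step $j$ of this cycle, the three items of the red period and at least $j$ later items are closed. At most $j$ items have been finished in this cycle, so the step is regular. By Lemma~\ref{lem:leave}(c) and~\eqref{eq:due}, a nonempty window fires only if an active cell $k$ is read in cycle $t$, and the window that fires then has number $i_kf+nx_k+x_{k-1}$. By~\eqref{eq:rec} and~\eqref{eq:w}, the green period therefore adds
\[
J+N+d_{t+1}f+nx_{t+1}
\]
items, whether or not an active cell is read.

The cluster of cycle $t$ is due to finish in step $((t-1)P+b_t)f+n^2+1+x_t$. It is followed by the items just counted, one ordinary item from the next red period, and the next marker. Since $J+N+n^2+3=(P-4)f$, this marker is due in step
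\[
(tP+b_t-4+d_{t+1})f+nx_{t+1}+x_t,
\]
which is~\eqref{eq:due} for $k=t+1$.

\emph{The remaining steps of cycle $t$.} From here on we count steps from the start of the green period of cycle $t$. Label the last $N$ items of this cycle $N,N-1,\dots,1$ in order of arrival. All earlier items are closed before step $J$. Each of the last $N$ segments has at least $L$ slots, so item $l$ has fully arrived before step $K-l$. If $l\geq2$, it is also closed by the first slot of that step. Item $l$ is due in step $e+1-l$, where
\[
e=K+b_{t+1}f+nx_{t+1}+x_t-2.
\]
As the run is proper, there are two cases.

If $b_{t+1}\geq1$, then $e\geq K$. Each item $l\geq2$ is closed before it is due, and item 1 is not due in this cycle. All steps of cycle $t$ are thus regular, which completes the induction step.

If $b_{t+1}\leq-1$, the run ends at $t$ and $e<K$. The items ahead of item $N$ are closed in time, so they leave when due, which is before step $K-N$. Suppose that everything ahead of item $l$ has left before step $K-l$. By Lemma~\ref{lem:join}(b), what remains of item $l$ at that moment is at most one $\vT$ followed by at most $(1-3\eta)L$ vehicles $\vS$. These leave within the first $\theta$ slots of step $K-l$. Taking $l=N,\dots,1$, we find that lane~1 is empty after $\theta$ slots of step $K-1$. Then $Q_2\leq\nu+1$ by Lemma~\ref{lem:D}(a). Nothing arrives in this step, so lane~2 empties as well and $X_t=0$.
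\end{proof}

\subsection{Completing the proofs}\label{sub:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a multiple $P\geq128$ of $4$ with $70/P<\varepsilon$. Take the instance of Subsection~\ref{sub:instance} for the program of $M$. Its number of slots with random arrivals is
\[
(J+N)(1-8\eta)L\geq(1-5/P)(1-64/P)g\geq(1-69/P)g.
\]
Since $r\leq5L\leq g/P$, there are at most $70g/P$ other slots, each with at most two arrivals. Hence $|A-2\rho_0g|\leq140g/P$, and the instance has the stated form.

Empty lanes correspond to $b_1=0$. We apply Lemma~\ref{lem:program} and Proposition~\ref{prop:simulation}. If $M$ accepts, the run ends at some $t_0$ and $X_{t_0}=0$. The queue is then back in its initial state and the argument repeats, which gives (a). If $M$ does not accept, then $t-R(t)$ markers are waiting at the end of cycle $t$, and this number tends to infinity. This gives (b).

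Finally, let $M$ reject. The marker of cycle $R(t)+1$ has not been served by the end of cycle $t$. So every vehicle that has left lane~1 by then arrived in the first $R(t)+1$ cycles. At most $2c\leq3g$ vehicles arrive per cycle, and at most $g$ per cycle leave lane~2. Therefore
\begin{equation}\label{eq:throughput}
\limsup_{t\to\infty}\frac{Z_t}{t}\leq g+3g\limsup_{t\to\infty}\frac{R(t)}{t}\leq g+\frac{3g}{2P}\leq(1+\varepsilon)g,
\end{equation}
which is (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We use the classical fact that no algorithm halts on all machines $M$, answers ``yes'' for those that accept and answers ``no'' for those that reject~\cite{rogers}. Indeed, by the recursion theorem some machine runs the algorithm on its own description and then does the opposite.

For (a), choose $\rho_0$ and $\varepsilon$ with $[\rho_0-\varepsilon,\rho_0+\varepsilon]\subset I$. The instance of Theorem~\ref{thm:main} is stable if and only if $M$ accepts, so a stability test would be such an algorithm.

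For (b), we may assume $\kappa\geq1$. Choose $\rho_0$ and $\varepsilon$ with $2(\rho_0-\varepsilon)>\kappa(1+\varepsilon)$. If $M$ accepts, then $Z_t/t\to A\geq2(\rho_0-\varepsilon)g$ almost surely, so $V>(1+\varepsilon)g$. If $M$ rejects, then $V\leq(1+\varepsilon)g$. Comparing $V$ with $(1+\varepsilon)g$ would again be such an algorithm. The claim for $\kappa=2$ follows from Theorem~\ref{thm:bounds}.
\end{proof}

\section{Examples}\label{sec:examples}

We draw two further conclusions from the instances above, with $\rho_0$ close to $1$ and $\varepsilon$ small.

\subsection{Shared and dedicated lanes}

Timmerman and Boon observed numerically that a shared lane can outperform a dedicated turning lane. If lane~1 is reserved for turning vehicles, the lanes are two separate queues, with total throughput
\[
\min\{A_T,F\}+\min\{A_S,g\}\leq\Lambda.
\]
By Theorem~\ref{thm:bounds}, \textbf{opening lane~1 to straight-going drivers who join the shorter queue never lowers the total throughput in our model}.

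The size of the gain cannot be computed in general. Our instances have $A_S\geq g$ and $A_T\leq\varepsilon g$, so dedicated lanes carry between $g$ and $(1+\varepsilon)g$ vehicles per cycle. Sharing raises this by a factor of at most $1+\varepsilon$ if $M$ rejects, and almost doubles it if $M$ accepts.

\subsection{Influence of the initial queue}

The capacity in~\cite{tb} is the discharge rate of a queue that never runs out. With lane choice, this rate depends on what the queue contains.

Take the instance of a machine that accepts, so that the initially empty queue is stable. Start it instead as in Proposition~\ref{prop:simulation}. If $b_1\equiv2\pmod4$, the last part of Lemma~\ref{lem:program} shows that both lanes empty, however large $b_1$ is. The long-run throughput is then $A\geq2(\rho_0-\varepsilon)g$. If $b_1\equiv3\pmod4$, the run never ends. The finitely many initial vehicles do not affect~\eqref{eq:throughput}, so the throughput is at most $(1+\varepsilon)g$. \textbf{A finite initial queue can thus remove almost half of the throughput permanently}, with no change in demand, pedestrians or signal settings.

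\section{Conclusion and discussion}\label{sec:conclusion}

The restriction to unmixed traffic on multiple lanes in~\cite{tb} cannot be lifted while keeping a general stability test, once drivers choose the shorter lane. For slot-dependent input and initially empty lanes, the throughput is explicit up to load $1/2$, and stability is undecidable in every range of loads between $1/2$ and $1$. The elementary bound $\Lambda$ has the best approximation factor that any algorithm can guarantee. This includes algorithms that simulate the queue for a computable number of cycles, since Theorem~\ref{thm:main} holds for every realization.

Several questions remain. Our construction tolerates arbitrary outcomes in the random slots and bounded errors in the lane choices, but it needs turning vehicles and pedestrians to keep an exact timetable. It says nothing about Poisson arrivals, a constant turning probability, or pedestrian probabilities strictly between $0$ and $1$. Nor does it settle whether one can decide stability from \emph{all} initial states.

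\paragraph{Discussion.} The cycles in our instances are far longer than any real one, so the results limit general methods and do not describe a particular intersection. The mechanism of Example~\ref{ex:memory}, however, needs only four slots. An exact capacity method for shared lanes with lane choice must rely on some restriction of the input, such as short cycles or sufficiently random turning vehicles.

\appendix
\section{From a Turing machine to a one-way automaton}\label{app:ca}

We recall the standard construction behind~\eqref{eq:ca}, cf.~\cite{ac}. Let $\Gamma$ consist of the tape symbols of $M$, the pairs of a non-halting state and a tape symbol, and the symbols $\yes$ and $\no$. The blank is $0$, and $\triangleright$ is the pair of the initial state and the blank. A configuration is a sequence over $\Gamma$ in which a pair marks the head. A move of $M$ updates each entry from itself and its two neighbours by a map $\psi:\Gamma^3\to\Gamma$ with $\psi(0,0,0)=0$. When $M$ accepts or rejects, the entry under the head becomes $\yes$ or $\no$. We let $\psi$ treat these two symbols as blanks. The head then disappears, so they occur at most once in the entire evolution.

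Let $\Sigma$ be the disjoint union of $\Gamma$ and $\Gamma^2$, with $(0,0)$ identified with $0$. Define
\[
\varphi(y,x)=(y,x),\qquad\varphi\bigl((z,y),(y,x)\bigr)=\psi(z,y,x)\qquad(x,y,z\in\Gamma),
\]
and let $\varphi$ be $0$ elsewhere. The two rules overlap only in $\varphi(0,0)=0$. Two applications of $\varphi$ amount to one application of $\psi$ and a shift by one place. Hence row $2s+1$ of~\eqref{eq:ca} lists the tape positions $-s,\dots,s$ after $s$ updates, and the even rows have entries in $\Gamma^2$. This gives the properties used in Subsection~\ref{sub:recursion}.

\end{document}
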